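# Cancellation of sign-symmetric errors with application to selective data editing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Errors of opposite sign offset each other when the units that carry them are left unedited. We determine what this is worth in the quadratically constrained editing problem of Arbués, González and Revilla, with $N$ units and $p$ statistics. We assume that the errors are square integrable and conditionally uncorrelated, that their conditional means have symmetric signs, and that the available information is atomless. The optimal expected workload is then that of a linear problem in which units are scored by the conditional *variance* of their errors, plus an excess whose worst-case order is

$$\min\left\{\sqrt{N\Big(p+\frac{H}{1+\log(N/H)}\Big)},\ (N^2H)^{1/3}\right\}.$$

Here $H\in[1,N]$ bounds a logarithmic measure of the predictable errors relative to the tolerances. The upper and lower bounds agree up to an absolute constant. The proof rests on a bound for deleting terms from a randomly signed sum of arbitrary vectors. For instance, $N$ integers of polynomial size with random signs can be made to add up to exactly zero by deleting $O(\sqrt N)$ of them on average.

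**Keywords:** Stochastic Programming; Selective Editing; Score Function; Vector Balancing; Entropy

**AMS Subject Classification:** 90C15; 60C05; 62D05

## 1 Introduction

Let us consider $N$ vectors with random signs, and suppose that after seeing the signs we may delete some of the vectors. There are two ways of making the remaining sum small. We can delete the large terms, or we can keep them and arrange that they cancel. The first way is easy to analyse, but it may require deleting a fixed proportion of the terms. The cost of the second depends on the additive structure of the vectors.

The same alternative arises in selective editing, where a statistical office chooses which questionnaires to verify by hand. Arbués, González and Revilla [1] minimize the expected number of edited units subject to bounds on the mean squared errors of $p$ aggregates. They observe that the cross terms of the squared error favour leaving errors of opposite sign in the data. Dropping these terms gives them a linear problem, solved by a score function based on the conditional second moments of the errors. They also give a convex relaxation of the quadratic problem, which is exact when its solution is integer.

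We ask how much of the error can be cancelled, and how many edits the cancellation costs. Each error is the sum of a predictable part, its conditional mean, and an unpredictable part. Let $W_Q$ be the optimal workload of the quadratic problem, and let $W_V$ be the optimal workload when the predictable parts are erased free of charge. The latter is the value of a linear problem whose scores are conditional variances.

Suppose that the errors are square integrable and conditionally uncorrelated, that the conditional means have symmetric signs, and that the information is atomless. Let $\beta_k^2$ be the expected sum of squares of the predictable errors in statistic $k$, and let $e_k^2$ be its error bound. If $\sum_k\log(1+\beta_k^2/e_k^2)\le H$ with $1\le H\le N$, we prove that

$$0\le W_Q-W_V\le 200\,\Phi,$$

where $\Phi$ is the minimum displayed in the abstract. For all such $N$, $p$ and $H$ there is an instance with $W_Q-W_V\ge\Phi/100$. In particular, when $p$ is fixed and the ratios $\beta_k/e_k$ are polynomially bounded in $N$, the predictable error costs only $O(\sqrt N)$ edits. By contrast, the second-moment score of [1] wastes a number of edits proportional to $N$ in the Gaussian model of that paper with independent, identical units.

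A version of the problem with constraints conditional on the data is studied in [2], and greedy algorithms for it are given in [9]. We also treat that version. We know of no earlier bound on the value of cancellation in either formulation.

For signed sums, the closest work is that of Smirnov and Vershynin [10]. They keep every partial sum in $[-b,b]^p$, online, by discarding on average at most $(\pi/b)\sum_i\|a_i\|_2$ of the vectors $a_i$. For unit vectors and fixed $b$ this is linear in $N$, which is unavoidable under their stronger requirement. We control only the final sum, and see all the signs first. In exchange, our bound depends logarithmically on the size of the vectors, and it is $O(\sqrt{pN})$ for unit vectors and $b=1$. Bandeira, Ferber and Kwan [3] study the opposite extremal question: how few sign changes suffice to reach a given value when the coefficients are as favourable as possible.

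Our proof borrows several ideas. Combining two sign vectors with related sums comes from the partial colouring method [4, 11]. There one seeks distant sign vectors with nearly equal sums, whereas we need close ones with nearly opposite sums. The sequential coupling is Marton's [8]. The use of entropy increments to bound total variation appears, for example, in [5]. Finally, a finite-difference form of the argument of Stam and Blachman [12, 6] gains the logarithm that makes the bound sharp.

Section 2 deals with signed sums. In sections 3 and 4 we state the editing problem and prove the main result, proposition 3. Section 5 contains the lower bounds, and section 6 the application to the Gaussian model. We close with some conclusions.

## 2 The general problem

Fix vectors $a_1,\dots,a_N\in\mathbb R^p$, with coordinates $a_i^k$, and tolerances $b_1,\dots,b_p>0$. Let $s$ be uniform on $\{-1,1\}^N$. A *selection* is a random vector $r\in\{0,1\}^N$ that may depend on $s$ and on further randomness. Term $i$ is deleted when $r_i=0$, and $D(r)=\mathbf E[N-\mathbf 1^Tr]$ is the expected number of deletions. We consider the problem

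$$[P]\qquad \min_r\ D(r)\quad\text{s.t.}\quad\Big|\sum_i r_is_ia_i^k\Big|\le b_k\ \text{ a.s.},\quad k=1,\dots,p.$$

Logarithms are natural. Our bounds are expressed in terms of

$$J=\sum_{k=1}^p\log\Big(1+b_k^{-2}\sum_i(a_i^k)^2\Big).$$

### 2.1 Information about one sign

Let $Y$ be a random vector with a bounded density $f$ and finite second moments, so that its differential entropy $h(Y)$ is finite. Let $a\in\mathbb R^p$, let $s_0$ be a fair sign independent of $Y$, and put $X=\mathbf E[s_0\mid Y+s_0a]$. With the convention $0/0=0$, define

$$d(a,Y)=\mathbf E|X|=\frac12\int|f(y-a)-f(y+a)|\,dy,$$

$$q(a,Y)=\mathbf E[X^2]=\frac12\int\frac{(f(y-a)-f(y+a))^2}{f(y-a)+f(y+a)}\,dy.$$

**Lemma 1.** *The following hold.*

*i) $d(a,Y)^2\le q(a,Y)\le2[h(Y+s_0a)-h(Y)]$.*

*ii) $d(a,Y+Y')\le d(a,Y)$ if $Y'$ is independent of $Y$.*

*iii) If $Y_1,\dots,Y_n$ are independent vectors as above and $\bar q=n^{-1}\sum_lq(a,Y_l)$, then*

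$$d(a,Y_1+\dots+Y_n)\le\sqrt{2\bar q/n}+2\bar q.$$

*Proof.* The difference $h(Y+s_0a)-h(Y)$ is the mutual information between $s_0$ and $Y+s_0a$. It therefore equals

$$\tfrac12\mathbf E\big[(1+X)\log(1+X)+(1-X)\log(1-X)\big],$$

which is at least $\frac12\mathbf E[X^2]$. Together with Jensen's inequality this gives i). Part ii) holds because convolution does not increase total variation distance.

For iii), let $f_l$ be the density of $Y_l$, and put $g_l(y)=f_l(y-2a)$ and

$$\eta_l=\int(\sqrt{f_l}-\sqrt{g_l})^2\le\int\frac{(f_l-g_l)^2}{f_l+g_l}=2q(a,Y_l).$$

Let $\psi_l=2(1-\sqrt{g_l/f_l})$ where $f_l>0$, and $\psi_l=0$ elsewhere. Then

$$f_l-g_l=\psi_lf_l-(\sqrt{f_l}-\sqrt{g_l})^2,\qquad \mathbf E[\psi_l(Y_l)]=\eta_l,\qquad\mathbf E[\psi_l(Y_l)^2]\le4\eta_l.$$

Write $S=\sum_lY_l$ and take a measurable $\varphi$ with $|\varphi|\le1$. By independence and the first identity, for every $l$,

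$$\mathbf E[\varphi(S)-\varphi(S+2a)]=\int\mathbf E[\varphi(S-Y_l+y)]\,(f_l-g_l)(y)\,dy\le\mathbf E[\varphi(S)\psi_l(Y_l)]+\eta_l.$$

We average over $l$ and write $\bar\eta$ for the mean of the $\eta_l$. The variable $n^{-1}\sum_l\psi_l(Y_l)$ has mean $\bar\eta$ and variance at most $4\bar\eta/n$. Hence

$$\mathbf E[\varphi(S)-\varphi(S+2a)]\le2\sqrt{\bar\eta/n}+2\bar\eta.$$

The supremum of the left side over $\varphi$ is $2d(a,S)$, and $\bar\eta\le2\bar q$. □

### 2.2 Coupling with the opposite sum

Let $\tau_1,\dots,\tau_N$ be independent uniform times in $[0,1]$, independent of the signs. Put

$$T=T(s)=\sum_js_ja_j,\qquad T_i(t)=\sum_{j\ne i,\ \tau_j<t}s_ja_j.$$

From now on, $d$, $q$ and $h$ are computed conditionally on $\tau$, so they are functions of $\tau$. Let $Y$ be independent of $(s,\tau)$. Adding the terms in increasing order of their times and using lemma 1 i), we obtain the telescoping bound

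$$\sum_iq\big(a_i,Y+T_i(\tau_i)\big)\le2[h(Y+T)-h(Y)].\tag{1}$$

**Lemma 2.** *Let $G$ be a symmetric random vector with a bounded density and finite second moments, independent of $(s,\tau)$. There is a selection $r$ such that*

$$\sum_ir_is_ia_i=-\tfrac12(G'+G''),$$

*where $G'$ and $G''$ each have the law of $G$, and*

$$D(r)\le\sum_i\mathbf E\big[d\big(a_i,G+T_i(\tau_i)\big)\big].\tag{2}$$

*The joint law of $(s,r)$ is a Borel function of $(a_1,\dots,a_N)$.*

*Proof.* It suffices to construct the joint law. Let $\mu_z$ be the conditional law of $s$ given $T+G=z$. Thus $\mu_z(x)$ is proportional to the density of $G$ at $z-T(x)$. Take mutually independent $Z$, $\tau$ and $\chi_1,\dots,\chi_N$, where $Z$ has the law of $T+G$ and the $\chi_i$ are uniform in $[0,1]$.

For each $z$, build $x(z)\in\{-1,1\}^N$ in *decreasing* order of the times. Set $x_i(z)=1$ if and only if $\chi_i$ is at most the $\mu_z$-probability that coordinate $i$ equals 1, given the coordinates already built. Undefined conditional probabilities are set to $1/2$. For almost every $z$ under the law of $Z$, the vector $x(z)$ has law $\mu_z$ given $\tau$.

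Put $s=x(Z)$ and $s'=x(-Z)$. Since $Z$ is symmetric, given $\tau$ both $(s,Z)$ and $(s',-Z)$ are distributed as a uniform sign vector together with its noisy sum. Therefore $G'=Z-T(s)$ and $G''=-Z-T(s')$ both have the law of $G$. Set $r_i=1$ if and only if $s_i=s_i'$. Then

$$\sum_ir_is_ia_i=\tfrac12\big(T(s)+T(s')\big)=-\tfrac12(G'+G'').$$

To count the deletions, let $s_i^\circ=1$ if $\chi_i\le1/2$ and $s_i^\circ=-1$ otherwise. For fixed $\tau$,

$$P[s_i\ne s_i^\circ]=\tfrac12\mathbf E\,\big|\mathbf E[s_i\mid Z,\ (s_j)_{\tau_j>\tau_i}]\big|=\tfrac12d\big(a_i,G+T_i(\tau_i)\big).$$

Indeed, subtracting the known terms from $Z$ leaves $s_ia_i+G'+T_i(\tau_i)$. This vector and $s_i$ are jointly independent of the known signs. The same identity holds for $s'_i$, and (2) follows by the triangle inequality. Every step is Borel in the $a_i$. □

### 2.3 The number of deletions

**Proposition 1.** *There are selections with the following properties, whose joint laws with $s$ are Borel in the $a_i$.*

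*i) A selection with $\mathbf E[(\sum_ir_is_ia_i^k)^2]\le b_k^2$ for all $k$, and $D(r)\le\sqrt{NJ}$.*

*ii) For every integer $M\ge5$, a selection feasible for $[P]$ with*

$$D(r)\le7\sqrt{N\kappa}+4M\kappa,\qquad\kappa=3p+\frac{J}{\log M}.\tag{3}$$

*Proof.* After rescaling the coordinates, we may assume $b_k=1$. We use the fact that the entropy of a vector is at most that of independent Gaussian coordinates with the same variances.

For i), apply lemma 2 with a standard Gaussian $G$. Each coordinate of $(G'+G'')/2$ has second moment at most 1. The right side of (1), with $Y=G$, is at most $J$. Then (2), lemma 1 i) and the Cauchy–Schwarz inequality give $D(r)\le\sqrt{NJ}$.

For ii), apply lemma 2 with $G=G_1+\dots+G_M$, where the $G_l$ are independent and uniform in $[-1/M,1/M]^p$. Since $G\in[-1,1]^p$, the selection is feasible. As $\pi\mathrm e/2<5\le M$,

$$2[h(G_1+T)-h(G_1)]\le J+p\log(\pi\mathrm e/2)+2p\log M\le\kappa\log M.\tag{4}$$

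Define $Q_i(t)=\mathbf E[q(a_i,G_1+T_i(t))]$ and $Q=\sum_iQ_i$. Since $\tau_i$ is independent of the other times, (1) and (4) give $\int_0^1Q(t)\,dt\le\kappa\log M$. The integral of $2\kappa/t$ over $[M^{-1},M^{-1/2}]$ equals $\kappa\log M$. Consequently, there is $\theta$ with

$$M^{-1}\le\theta\le M^{-1/2},\qquad\theta Q(\theta)\le2\kappa.\tag{5}$$

We split the sum in (2) according to whether $\tau_i\le\theta$. The expected number of such indices is $N\theta$. By lemma 1 i) and ii), (1), (4) and the Cauchy–Schwarz inequality, their contribution is at most

$$\sqrt{N\theta\kappa\log M}\le\sqrt{N\kappa},\tag{6}$$

because $\log M\le\sqrt M$.

Now fix $i$ and $t\in(\theta,1]$. Put $n=\lfloor t/\theta\rfloor$, so that $t/(2\theta)\le n\le M$. For $l=1,\dots,n$, let

$$Y_l=G_l+\sum_{j\ne i,\ (l-1)\theta\le\tau_j<l\theta}s_ja_j.$$

Given $\tau$, these vectors are independent, and $G+T_i(t)$ is their sum plus an independent vector. The $n$ random index sets have the same marginal law, so $\mathbf E[q(a_i,Y_l)]=Q_i(\theta)$ for each $l$. Lemma 1 ii) and iii), followed by Jensen's inequality, yield

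$$\mathbf E[d(a_i,G+T_i(t))]\le2\sqrt{\theta Q_i(\theta)/t}+2Q_i(\theta).$$

Summing over $i$ and using the Cauchy–Schwarz inequality and (5), we get at most $2\sqrt{2N\kappa/t}+4M\kappa$. Integration over $t\in(\theta,1]$ gives at most $4\sqrt{2N\kappa}+4M\kappa$. Adding (6) proves (3), since $1+4\sqrt2<7$. □

It remains to choose $M$. For $1\le H\le N$, write

$$\ell=1+\log(N/H),\qquad\Psi=\sqrt{N(p+H/\ell)},\qquad\Phi=\min\{\Psi,(N^2H)^{1/3}\}.$$

**Lemma 3.** *Let $1\le H\le N$, $p\le N$, $w=\max\{p,H\}$ and $M=\lceil5\sqrt{N/w}\,\rceil$. If $0\le J\le H+\frac p2\log(N/p)$, the bound in (3) is at most $190\,\Psi$.*

*Proof.* Put $\ell'=1+\log(N/w)$. Then $1\le\ell'\le2\log M$ and

$$p\log(N/p)=p\log(N/w)+p\log(w/p)\le p\ell'+H.$$

Hence $\kappa\le3p+2J/\ell'\le4p+3H/\ell'$. If $w=p$, this is at most $7p$. Otherwise $\ell'=\ell$. In both cases $\kappa\le7w$ and $N\kappa\le7\Psi^2$. Since $M\le6\sqrt{N/w}$, we have $M\kappa\le6\sqrt{7N\kappa}\le42\Psi$. Finally, $7\sqrt7+168<190$. □

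**Proposition 2.** *If $1\le H\le N$ and $J\le H$, the optimal value of $[P]$ is at most $190\,\Psi$.*

*Proof.* If $p>N$, delete every term. Otherwise combine proposition 1 ii) with lemma 3. □

For integer vectors, the choice $b_k=1/2$ forces the remaining sum to be exactly zero. If $p=1$ and $|a_i|\le N^A$ with $A$ fixed, we may take $H=O(\log N)$. Then $H/\ell$ is bounded, and $O(\sqrt N)$ deletions suffice on average.

For unit vectors with $p\le N$ and $b_k=1$, concavity gives $J\le p\log(1+N/p)$. Take $H$ to be the larger of this number and 1. The inequality $\log(1+x)\le\sqrt x$ shows that $H\le N$ and $H/\ell\le2p$, which gives the bound $O(\sqrt{pN})$ mentioned in the introduction.

## 3 The selective editing problem

We use the framework of [1]. Let $(\Omega,\mathcal F,P)$ be a probability space and let $\mathcal G\subset\mathcal F$ represent the information available when units are selected. We write:

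- $\epsilon_i^k\in L^2$ for the contribution of the error of unit $i$ to statistic $k$, with the weights included;
- $m_i^k=\mathbf E[\epsilon_i^k|\mathcal G]$ and $v_i^k=\mathbf V[\epsilon_i^k|\mathcal G]$, collected in vectors $m_i,v_i\in\mathbb R^p$;
- $\beta_k^2=\sum_i\mathbf E[(m_i^k)^2]$ for the size of the predictable error;
- $e_k^2>0$ for the bound on the mean squared error of statistic $k$.

A *selection strategy* (SS) is a $\mathcal G$-measurable vector $r\in[0,1]^N$. Unit $i$ is left unedited with probability $r_i$, using independent randomization, and $\tilde r_i$ is the indicator of this event. The SS is *integer* if $r\in\{0,1\}^N$. Editing a unit removes its error. The quadratic problem is

$$[P_Q]\qquad\inf_r\ \mathbf E[N-\mathbf 1^Tr]\quad\text{s.t.}\quad\mathbf E\Big[\Big(\sum_i\tilde r_i\epsilon_i^k\Big)^2\Big]\le e_k^2,\quad k=1,\dots,p.$$

We compare it with

$$[P_V]\qquad\inf_r\ \mathbf E[N-\mathbf 1^Tr]\quad\text{s.t.}\quad\mathbf E\Big[\sum_ir_iv_i^k\Big]\le e_k^2,\quad k=1,\dots,p.$$

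The linear problem $[P_L]$ of [1] has $v_i^k+(m_i^k)^2$ in place of $v_i^k$. We denote the three optimal values by $W_Q$, $W_V$ and $W_L$. The duality method of [1, section 5] also applies to $[P_V]$. When ties have probability zero, it leads to the score function $\lambda^Tv_i$ with threshold 1, where $\lambda$ is the vector of multipliers.

**Assumption 1.** *$\mathbf E[\epsilon_i^k\epsilon_j^k|\mathcal G]=m_i^km_j^k$ for all $k$ and $i\ne j$.*

**Assumption 2.** *For every fixed $s\in\{-1,1\}^N$, the array $(s_im_i,v_i)_{i\le N}$ has the same law as $(m_i,v_i)_{i\le N}$.*

**Assumption 3.** *The restriction of $P$ to $\mathcal G$ has no atoms.*

Assumption 1 is the one used for the quadratic method in the case study of [1]. Assumption 2 concerns only the signs, so the magnitudes may be very unequal and dependent across units. Assumption 3 holds as soon as one observed variable has a continuous distribution.

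For $x\in\{0,1\}^N$, put

$$g_k(x;m,v)=\Big(\sum_ix_im_i^k\Big)^2+\sum_ix_iv_i^k.$$

Under assumption 1, conditioning on $\mathcal G$ and on the randomization gives

$$\mathbf E\Big[\Big(\sum_i\tilde r_i\epsilon_i^k\Big)^2\Big]=\mathbf E[g_k(\tilde r;m,v)].\tag{7}$$

In particular, $W_V$ is the workload of an office that is allowed to subtract $m_i$ from the error of every unedited unit.

## 4 Quadratic case

The selections of section 2 randomize the units jointly, which an SS may not do. We remove this randomization with the following theorem of Dvoretzky, Wald and Wolfowitz [7].

**Lemma 4.** *Suppose that assumption 3 holds. Let $P_x$, for $x$ in a finite set, be nonnegative $\mathcal G$-measurable variables with sum 1. Given finitely many integrable $\mathcal G$-measurable variables $F_j$, there is a $\mathcal G$-measurable partition $(A_x)$ of $\Omega$ such that $\mathbf E[F_j1_{A_x}]=\mathbf E[F_jP_x]$ for all $j$ and $x$.*

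We can now state the main result.

**Proposition 3.** *Suppose that assumptions 1–3 hold and that*

$$\sum_{k=1}^p\log(1+\beta_k^2/e_k^2)\le H,\qquad1\le H\le N.\tag{8}$$

*Then*

$$W_V\le W_Q\le W_V+\min\{200\,\Psi,\ 2(N^2H)^{1/3}\}.$$

*The upper bound remains valid if only integer strategies are allowed in $[P_Q]$.*

*Proof.* By (7), every SS feasible for $[P_Q]$ is feasible for $[P_V]$. This gives the lower bound.

Let $r$ be feasible for $[P_V]$ and fix $\delta\in(0,1]$. On an extension of the probability space, draw a set $U$ that contains $i$ with conditional probability $(1-\delta)r_i$. Then

$$\mathbf E\Big[\sum_{i\in U}v_i^k\Big]\le(1-\delta)e_k^2,\qquad\mathbf E[N-|U|]\le\mathbf E[N-\mathbf 1^Tr]+\delta N.\tag{9}$$

Conditionally on $(m,v,U)$, apply either part of proposition 1 with $a_i=m_i1_{\{i\in U\}}$ and $b_k^2=\delta e_k^2$. In part ii) we use a nonrandom $M$. We obtain uniform signs $s$, independent of $(m,v,U)$, and a selection $r'$. Put $m_i^*=s_im_i$ and $\rho_i=r_i'1_{\{i\in U\}}$. Since $\sum_i\rho_im_i^*=\sum_ir_i's_ia_i$, we have

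$$\mathbf E[g_k(\rho;m^*,v)]\le\delta e_k^2+(1-\delta)e_k^2=e_k^2.\tag{10}$$

Let $F(J)$ be the bound on the number of deletions given by the part of proposition 1 in use. In both cases $F$ is increasing and concave. By Jensen's inequality,

$$\mathbf E[J]\le\bar J:=\sum_k\log\Big(1+\frac{\beta_k^2}{\delta e_k^2}\Big).$$

Using (9) and Jensen's inequality again,

$$\mathbf E[N-\mathbf 1^T\rho]\le\mathbf E[N-\mathbf 1^Tr]+\delta N+F(\bar J).\tag{11}$$

We now transfer $\rho$ to the original data. Let $P_x(m^*,v)=P[\rho=x\mid m^*,v]$. By assumption 2, $(m^*,v)$ has the law of $(m,v)$. Thus the left sides of (10) and (11) equal

$$\sum_x\mathbf E[P_x(m,v)\,g_k(x;m,v)]\qquad\text{and}\qquad\sum_x(N-\mathbf 1^Tx)\,\mathbf E[P_x(m,v)].$$

Apply lemma 4 to the weights $P_x(m,v)$, the constant 1 and all the variables $g_k(x;m,v)$. The integer SS that equals $x$ on $A_x$ is feasible for $[P_Q]$ by (7), and its workload is bounded by the right side of (11). Taking the infimum over $r$ gives

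$$W_Q\le W_V+\delta N+F(\bar J).$$

First take $\delta=(H/N)^{1/3}$ and $F(J)=\sqrt{NJ}$. Since $1+x/\delta\le(1+x)^{1/\delta}$ for $x\ge0$, we have $\bar J\le H/\delta$. The excess is at most $2(N^2H)^{1/3}$.

The other bound is trivial if $p>N$, because then $\Psi>N$. Otherwise take $\delta=\sqrt{p/N}$ and use part ii), with $M$ as in lemma 3. Since $1+x/\delta\le(1+x)/\delta$, we have $\bar J\le H+\frac p2\log(N/p)$. The excess is at most $\sqrt{pN}+190\Psi\le200\Psi$. □

The selections in proposition 1 ii) satisfy their bounds almost surely. This allows us to treat constraints imposed conditionally on the data. Let $W_Q^c$ be the least expected workload of an integer SS with $\mathbf E[(\sum_ir_i\epsilon_i^k)^2|\mathcal G]\le e_k^2$ a.s. for all $k$. Let $W_V^c$ be the infimum of the expected workload over all SS with $\sum_ir_iv_i^k\le e_k^2$ a.s. for all $k$.

**Proposition 4.** *Under assumptions 1 and 2 and condition (8), $W_V^c\le W_Q^c\le W_V^c+200\,\Psi$.*

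*Proof.* The conditional constraints read $g_k(r;m,v)\le e_k^2$, which gives the lower bound. Let $c(m,v)$ be the least number of zeros in a binary vector satisfying them. Choosing the first minimizer in a fixed ordering shows that $W_Q^c=\mathbf E[c(m,v)]$.

We may assume $p\le N$. Put $\delta=\sqrt{p/N}$ and let $r$ be admissible for $W_V^c$. The polytope

$$\Big\{x\in[0,1]^N:\ \sum_ix_iv_i^k\le(1-\delta)e_k^2,\ k=1,\dots,p\Big\}$$

contains $(1-\delta)r$. A vertex maximizing $\mathbf 1^Tx$ has at most $p$ fractional coordinates, and rounding them down keeps it in the polytope. Let $U$ be the first largest set whose indicator lies in the polytope. It is measurable, and $|U|\ge(1-\delta)\mathbf 1^Tr-p$.

Construct $\rho$ and $m^*$ from this $U$ as in the previous proof, using proposition 1 ii) with $M$ as in lemma 3. Now $g_k(\rho;m^*,v)\le e_k^2$ almost surely. By assumption 2,

$$\mathbf E[c(m,v)]=\mathbf E[c(m^*,v)]\le\mathbf E[N-\mathbf 1^T\rho]\le\mathbf E[N-\mathbf 1^Tr]+\delta N+p+190\Psi.$$

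Since $p\le\delta N\le\Psi$, the result follows. □

## 5 Lower bounds

There are two obstacles to cancellation. Different statistics may have to be balanced separately, and so may different scales within a single statistic.

**Proposition 5.** *For all $N,p\ge1$ and $1\le H\le N$, there is an instance satisfying assumptions 1–3 and (8) with $W_V=W_V^c=0$ and $W_Q^c\ge W_Q\ge\Phi/100$.*

*Proof.* We use two examples. In both, $\mathcal G$ is generated by independent fair signs $s_1,\dots,s_N$ and an independent uniform variable. Unspecified errors are zero and unspecified bounds are 1. Assumptions 1–3 will be immediate, and $W_Q^c\ge W_Q$ always holds. If $S$ is a sum of $n$ fair signs, Hölder's inequality and $\mathbf E[S^4]\le3n^2$ give $\mathbf E|S|\ge\sqrt{n/3}$. Put

$$A=\min\{\sqrt{pN},(N^2H)^{1/3}\},\qquad B=\sqrt{NH/\ell}.$$

Then $A\ge\sqrt N$ and $\Phi\le A+B$.

*Several statistics.* Let $K=\min\{p,\lfloor(H^2N)^{1/3}\rfloor\}$, so that $1\le K\le N$. Form $K$ disjoint blocks of $n=\lfloor N/K\rfloor\ge N/(2K)$ units. For $i$ in block $k$, set $\epsilon_i^k=\mu s_i+\gamma_i$, where $\mu^2=1/(2\sqrt n)$ and the $\gamma_i$ are independent standard Gaussians, independent of $\mathcal G$. Take $e_k^2=n$ for $k\le K$. Then $W_V=W_V^c=0$, and the sum in (8) is at most

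$$K\mu^2\le(K^3/N)^{1/2}\le H.$$

Suppose that a feasible SS edits on average $y$ units of block $k$, and let $R$ be the sum of the signs it leaves in that block. By (7), $\mu^2\mathbf E[R^2]+n-y\le n$, so $\mathbf E[R^2]\le2y\sqrt n$. The sum of all the signs in the block differs from $R$ by at most the number of edits. Thus

$$\sqrt{n/3}\le y+(2y\sqrt n)^{1/2}.$$

This forces $y\ge\sqrt n/10$, because $0.1+\sqrt{0.2}<1/\sqrt3$. Since $KN\ge A^2/2$,

$$W_Q\ge K\sqrt n/10\ge\sqrt{KN/2}\,/10\ge A/20.$$

If $H<15\ell$, then $B\le\sqrt{15}\,A$ and $\Phi\le5A$, so this example suffices.

*Several scales.* Suppose that $H\ge15\ell$. Let $K=\lfloor H/(15\ell)\rfloor$ and form $K$ disjoint blocks of $n=\lfloor N/K\rfloor\ge15$ units. For $i$ in block $j=0,\dots,K-1$, set $\epsilon_i^1=s_i(n+1)^j$. Take $e_1=1/4$. All conditional variances vanish, so $W_V=W_V^c=0$. Moreover,

$$\beta_1^2=\frac{(n+1)^{2K}-1}{n+2},\qquad\text{so}\qquad1+16\beta_1^2\le(n+1)^{2K}.$$

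The function $x\log(1+N/x)$ is increasing, and $\ell\le N/H$. Hence the sum in (8) is at most

$$2K\log(1+N/K)\le\frac{2H}{15\ell}\log\big(16(N/H)^2\big)\le\frac{2H}{15\ell}\,3\ell\le H.$$

Let $S_j$ and $R_j$ be the sums of the signs in block $j$ before and after editing. The remaining error $\sum_jR_j(n+1)^j$ is an integer, so under a feasible SS it is nonzero with probability at most $1/16$. When it is zero, successive reduction modulo $n+1$ shows that every $R_j$ is zero, since $|R_j|\le n$. On that event at least $X=\sum_j|S_j|$ units have been edited. As $\mathbf E[X^2]\le K^2n$, the Cauchy–Schwarz inequality gives

$$W_Q\ge\mathbf E[X]-\tfrac14\mathbf E[X^2]^{1/2}\ge K\sqrt n\Big(\frac1{\sqrt3}-\frac14\Big)\ge\frac{K\sqrt n}4\ge\frac B{31}.$$

The last step uses $n\ge N/(2K)$ and $K\ge H/(30\ell)$. The better of the two examples has $W_Q\ge(A+B)/51\ge\Phi/100$. □

Propositions 3 and 5 determine the worst-case excess up to an absolute constant. When $p\le H$ we have $\Psi\le\sqrt{2NH}\le\sqrt2\,(N^2H)^{1/3}$, so proposition 4 is also sharp in that range.

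Assumption 2 cannot be replaced by independence and zero means. Let $N\ge2$, $p=1$, $e_1=1/4$ and $\epsilon_i=I_i-1/N$, where the $I_i$ are observed independent Bernoulli variables with mean $1/N$. Then $W_V=0$ and $\beta_1\le1$. With probability at least $1/4$ all the $I_i$ vanish, and on that event the absolute error equals the fraction of unedited units. Feasibility forces the conditional mean of that fraction to be at most $1/2$. Hence $W_Q\ge N/8$.

## 6 Model-based conditional moments

We now apply the results to the model of [1, section 7], with one statistic, equal weights, independent identically distributed units and zero correlation. The error is $\epsilon_i=I_i\eta_i$ and the prediction error is $\xi_i$. Here $I_i$ is Bernoulli with mean $\pi_0\in(0,1)$, $\eta_i\sim N(0,\sigma^2)$ and $\xi_i\sim N(0,\nu^2)$, all independent, with $\sigma,\nu>0$. The field $\mathcal G$ is generated by the discrepancies $u_i=\xi_i+\epsilon_i$ between the observed and predicted values.

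Put $\alpha=\sigma^2/(\sigma^2+\nu^2)$. The calculation in [1, proposition 7] gives

$$m(u)=\alpha u\zeta,\qquad v(u)=\alpha\nu^2\zeta+\alpha^2u^2\zeta(1-\zeta),$$

where

$$\zeta=P[I=1\mid u]=\Big[1+\frac{1-\pi_0}{\pi_0\sqrt{1-\alpha}}\exp\Big(-\frac{\alpha u^2}{2\nu^2}\Big)\Big]^{-1}.$$

The units are conditionally independent, $m$ is odd, $v$ is even, and the $u_i$ are independent, symmetric and continuous. Thus assumptions 1–3 hold.

**Proposition 6.** *In this model, fix $0<c<\pi_0\sigma^2$ and let $e_1^2=cN$. There are constants $0\le w_V<w_L$, independent of $N$, such that*

$$W_L=Nw_L,\qquad W_Q=Nw_V+O(\sqrt N).$$

*If $c\ge\mathbf E[v(u)]$, then $w_V=0$.*

*Proof.* Let $w_V$ be the infimum of $1-\mathbf E[\varphi(u)]$ over Borel functions $\varphi:\mathbb R\to[0,1]$ with $\mathbf E[\varphi v]\le c$. Define $w_L$ in the same way, with $v+m^2$ in place of $v$.

Any such $\varphi$ gives the SS $r_i=\varphi(u_i)$. Conversely, any SS gives the function $\varphi(u)=N^{-1}\sum_i\mathbf E[r_i\mid u_i=u]$, with the same workload and the same linear constraint value per unit. Hence $W_V=Nw_V$ and $W_L=Nw_L$.

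By the Neyman–Pearson lemma, $w_L$ is attained by some $\varphi$. Since $0<c<\pi_0\sigma^2=\mathbf E[v+m^2]$, this function is neither a.s. 0 nor a.s. 1. As $m\ne0$ a.s., we have $\mathbf E[\varphi v]<c$. For small $t>0$, the function $\varphi+t(1-\varphi)$ is then admissible for $w_V$ and has a strictly smaller workload. Thus $w_V<w_L$. If $c\ge\mathbf E[v]$, the function 1 is admissible and $w_V=0$.

Finally, $\beta_1^2/e_1^2=\mathbf E[m^2]/c$ does not depend on $N$. For large $N$, proposition 3 therefore applies with a fixed $H$. □

The two scores rank the units differently. We have

$$v(u)-\alpha\nu^2=(1-\zeta)(\alpha^2u^2\zeta-\alpha\nu^2).$$

This expression is negative at $u=0$, positive for large $|u|$, and tends to zero as $|u|\to\infty$. The variance score is therefore largest at intermediate discrepancies, where it is still uncertain whether an error has occurred. With a threshold above $\alpha\nu^2$, it does not select the very largest discrepancies. Those errors are known well enough to be cancelled against one another.

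## 7 Conclusions

For conditionally uncorrelated errors with symmetric predictable signs and atomless information, the quadratic editing problem is governed by the conditional variances. We have determined, up to an absolute constant, the worst-case number of further edits needed to cancel the conditional means. For a fixed number of statistics and polynomially bounded ratios $\beta_k/e_k$, it is $O(\sqrt N)$. An office that only uses reported or verified values can thus come close to one that corrects every unit by its predicted error.

These results concern optimal values. The constants have not been optimized, and the coupling uses conditional probabilities that we do not know how to compute efficiently in general. Cancellation also relies on the conditional means being correct, just as automatic correction does. An efficient implementation and its behaviour under a misspecified model remain to be studied.
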